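# How Much Bounded Noise Makes a Bounded Distribution Log-Concave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a bounded random vector $W$ in $\mathbb R^m$, we look for a small, bounded, independent $Y$ such that $W+Y$ is log-concave. For integer valued $W$, enough fair Bernoulli trials will do. Morina, Łatuszyński, Nayar and Wendland use this fact in their Dice Enterprise and ask how many trials are needed. For $W$ on $\{0,\dots,d\}$, $d\ge2$, with both endpoint masses at least $\varepsilon$, we show that the worst-case number is asymptotic to $\max\{d^2,\sqrt{2/\varepsilon}\}$. If the biases may depend on the law of $W$, the worst case over all laws is asymptotic to $d^2$. In higher dimensions, rolls of dice may never produce log-concavity.

Our main result is that general noise does much better. If the convex hull $K$ of the support of $W$ has nonempty interior, then a suitable log-concave $Y$ with values in $100mK$ always suffices. The factor $100m$ cannot be lowered below $m$. The same holds on the integer lattice. Consequently, for forms of degree $d$ in $m+1$ variables with nonnegative coefficients, the worst-case degree of a nonnegative multiplier that makes the coefficients log-concave lies between $m(d-1)$ and $100md$.

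## 1. Introduction

In 1928 Pólya [11] proved that a homogeneous polynomial which is positive on the closed simplex acquires positive coefficients when multiplied by a high power of the sum of its variables. Handelman [5] showed that in two variables the coefficients eventually become log-concave as well. In particular, a bounded integer valued random variable becomes log-concave once enough fair Bernoulli trials are added to it.

Morina, Łatuszyński, Nayar and Wendland [8, Theorem 3.9] gave another proof while designing their Dice Enterprise, which turns rolls of an unknown die into exact samples from a rational function of its law. In their algorithm for coins, log-concavity makes a coupling of Markov chains contract, and every added trial costs one more state. They left open the problem of bounding the number of trials.

The closest quantitative result is due to Handelman [6]: for $d\ge2$, the coefficients of $(1+x)^n(1+x^d)$ are log-concave exactly when $n\ge d^2-3$. Odlyzko and Richmond [10] studied the related question of high convolution powers of a single law. In $\mathbb R^m$, Gaussian noise of large enough variance makes any bounded vector log-concave (see, e.g., [1]), but the sum is then unbounded.

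For sets, bounded summands suffice. Schneider [13] proved that $A+m\operatorname{conv}(A)$ is convex for every compact $A\subset\mathbb R^m$, and that the factor $m$ is sharp; see [4] for a survey. We know of no earlier counterpart of his theorem for log-concavity, even on the line.

In this paper we prove such a counterpart, with the factor $100m$. We also answer the question of [8] to first order in the worst case, and show that Bernoulli trials are far from the best choice of noise. In terms of polynomials with nonnegative coefficients, the worst-case degree of a multiplier that makes a form of degree $d\ge2$ in $p_0,\dots,p_m$ log-concave is as follows.

| Multiplier | Coin ($m=1$) | Die ($m\ge2$) |
|---|---|---|
| Power of $p_0+\dots+p_m$ | $\sim\max\{d^2,\sqrt{2/\varepsilon}\}$, for endpoint masses $\ge\varepsilon$ | may not exist, already for $d=4$ |
| Product of linear forms | $\sim d^2$ | may not exist, already for $d=4$ |
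| Any form | between $d-1$ and $100d$ | between $m(d-1)$ and $100md$ |

Our noise is obtained by applying the Cramér transform twice. The second application uses an idea of Bubeck and Eldan [3], who derived self-concordance of a Cramér transform from a third moment inequality for log-concave laws. For Bernoulli trials we combine exponential tilting with a local limit theorem, as is done in [10].

Section 2 fixes notation and recalls the ladders of [8]. Section 3 contains the construction, the lower bounds, the results on Bernoulli trials and an application to perfect sampling. Section 4 gives examples. The known results that we use are stated in Appendix A, and all proofs are in Appendix B.

## 2. Notation and Preliminaries

A function $f:\mathbb R^m\to[0,\infty)$ is *log-concave* if $\log f$ is concave. It is *strictly log-concave* if, in addition, $\log f$ is strictly concave on $\{f>0\}$. An array on $\mathbb Z^m$ is (strictly) log-concave if it is the restriction of such a function. For a finite sequence, log-concavity means that there are no internal zeros and $c_k^2\ge c_{k-1}c_{k+1}$ for all $k$.

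A random vector is log-concave if its density is, or its mass function in the lattice case. Random variables that are added together are always independent.

For a bounded random vector $X$, let $K_X$ be the convex hull of its support and put
$$\psi_X(\theta)=\log\mathbb E e^{\langle\theta,X\rangle}.$$
The Legendre transform of a function $F$ is $F^*(y)=\sup_\theta\{\langle\theta,y\rangle-F(\theta)\}$, and $\psi_X^*$ is the *Cramér transform* of $X$.

*Tilting* $X$ by $\tau$ means reweighting its law by $e^{\langle\tau,x\rangle-\psi_X(\tau)}$. Tilting a sum amounts to tilting each summand, and it does not affect log-concavity.

### 2.1. Ladders and multipliers

By a *form* we mean a nonzero homogeneous polynomial $C(\boldsymbol p)=\sum_xR_x\boldsymbol p^x$ in $p_0,\dots,p_m$ with all $R_x\ge0$. Dropping the exponent $x_0$ turns its coefficients into an array on $\mathbb Z^m$, and we call $C$ log-concave if this array is. After normalisation the array is the law of a lattice vector. Multiplying forms corresponds to adding these vectors, and a linear form corresponds to one roll of a die.

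The *ladder* of $C$ is the family of distributions
$$\pi^C_x(\boldsymbol p)=R_x\boldsymbol p^x/C(\boldsymbol p),$$
indexed by $\boldsymbol p$ in the open probability simplex. We call $C$ *proper* if it has no zero on the closed simplex, as is assumed in [8]. Equivalently, $C$ contains a pure power of every variable.

If $X\sim\pi^C(\boldsymbol p)$ and $Y\sim\pi^Q(\boldsymbol p)$, then $X+Y\sim\pi^{CQ}(\boldsymbol p)$, and the conditional law of $X$ given $X+Y$ does not involve $\boldsymbol p$. A sampler for $\pi^{CQ}$ therefore gives one for $\pi^C$ without further rolls. The *augmentation* of [8] is the case $Q=p_0+\dots+p_m$.

## 3. Making a distribution log-concave

### 3.1. Construction of the noise

Let $W$ be a bounded random vector in $\mathbb R^m$ such that $K=K_W$ has nonempty interior. The construction has three steps.

1. Let $Z$ have density proportional to $\exp(-(4m\,\psi_W)^*)$. It is log-concave and $K_Z=4mK$.
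2. Set $g=\exp(-(25\,\psi_Z)^*)$.
3. Let $Y$ have density proportional to $g$.

**Theorem 3.1.** *Let $W$ be a bounded random vector in $\mathbb R^m$ such that $K=K_W$ has nonempty interior. The functions $g$ and $f(z)=\mathbb E\,g(z-W)$ are continuous and strictly log-concave. They are positive exactly on the interiors of $100mK$ and $(100m+1)K$, respectively. In particular, $Y$ takes values in $100mK$, and both $Y$ and $W+Y$ are strictly log-concave.*

The construction commutes with tilting, and a tilt can move the natural centre of $f$ to any point where $f>0$. It therefore suffices to check concavity at that centre. The first step makes $W$ small in the norm defined by the covariance of $Z$ (Lemma B.1), and this is where the dimension enters. The second step controls the second derivatives of $g$ in the same norm (Lemma B.2).

Restricting $g$ to the lattice gives the discrete version.

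**Corollary 3.2.**

1. *For every bounded $W$ in $\mathbb Z^m$ there is a log-concave $Y$ in $\mathbb Z^m\cap100mK_W$ such that $W+Y$ is strictly log-concave.*
2. *For every form $C$ of degree $d\ge1$ in $m+1$ variables there is a log-concave form $Q$ of degree at most $100md$ such that $CQ$ is strictly log-concave. If $C$ is proper, $Q$ can be chosen so that all coefficients of $CQ$ are positive.*

### 3.2. Lower bounds

Both statements are optimal up to the numerical constant.

**Proposition 3.3.**

1. *Let $W$ be uniform on the vertices of an $m$-dimensional simplex $K$. If $Y$ takes values in a translate of $tK$, $t\ge0$, and $W+Y$ has a log-concave density, then $t\ge m$.*
2. *If $Q$ is a form and $(p_0^d+\dots+p_m^d)\,Q$ is log-concave, then $\deg Q\ge m(d-1)$.*

For three or more faces, rolls of dice cannot replace the noise of Corollary 3.2, however they are loaded.

**Proposition 3.4.** *Let $m\ge2$ and*
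$$C_\delta=p_0^4+p_1^2p_2^2+\delta(p_1^4+\dots+p_m^4),\qquad\delta\ge0.$$
*No product of $C_0$ with linear forms is log-concave. For every $n$ there is $\delta>0$ such that no product of the proper form $C_\delta$ with at most $n$ linear forms is log-concave.*

### 3.3. A special case: Bernoulli trials

Now let $m=1$. Write $n_{\rm free}(d)$ for the least $n$ such that every $W$ on $\{0,\dots,d\}$ can be made log-concave by adding at most $n$ Bernoulli trials, with biases depending on the law of $W$.

**Theorem 3.5.** *As $d\to\infty$, we have $n_{\rm free}(d)=(1+o(1))\,d^2$.*

The biases are explicit. For each $\theta$ at which $\psi_W'(\theta)\in\mathbb Z+\frac12$, we use slightly more than $d$ trials with success probability $1/(1+e^{\theta})$.

The question in [8] concerns fair trials, whose number cannot be bounded in terms of $d$ alone. For $d\ge2$ and $0<\varepsilon\le\frac12$, let $n_{\rm fair}(d,\varepsilon)$ be the least $n$ such that $W+\mathrm{Bin}(n,\frac12)$ is log-concave for every $W$ on $\{0,\dots,d\}$ with $\mathbb P(W=0)\ge\varepsilon$ and $\mathbb P(W=d)\ge\varepsilon$.

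**Theorem 3.6.** *Let $d\ge2$, $0<\varepsilon\le\frac12$ and $M=\max\{d^2,\sqrt{2/\varepsilon}\}$. Then*
$$M-3\le n_{\rm fair}(d,\varepsilon)\le(1+o(1))M,$$
*where $o(1)\to0$ as $M\to\infty$, uniformly in $d$ and $\varepsilon$.*

### 3.4. Efficiency of perfect sampling

Let $C$ be a proper form of degree $d\ge1$ in $p_0=1-p$ and $p_1=p$. By Corollary 3.2, sampling from its ladder reduces to sampling from
$$\pi_i(p)\propto R_i\,p^i(1-p)^{D-i},\qquad 0\le i\le D,$$
where $D\le101d$ and $(R_i)$ is positive and log-concave. Put $R_{-1}=R_{D+1}=0$ and
$$u_i=\tfrac12\min\{1,R_{i+1}/R_i\},\qquad v_i=\tfrac12\min\{1,R_{i-1}/R_i\}.$$

We use the lazy version of the chain of [8, Corollary 3.7], with a separate uniform variable for each state. Given a toss $B$ of the $p$-coin and independent uniform variables $U_0,\dots,U_D$, let
$$\phi(i)=\begin{cases}i+1&\text{if }B=1,\ U_i<u_i,\\ i-1&\text{if }B=0,\ U_i<v_i,\\ i&\text{otherwise.}\end{cases}$$

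**Proposition 3.7.** *The update $\phi$ is monotone. For every $p\in(0,1)$, Coupling From The Past (CFTP) with this update samples from $\pi(p)$ using $N$ tosses, where*
$$\mathbb E[N]\le\frac{4(101d)^2}{\min\{p,1-p\}}.$$
*Conversely, any algorithm that samples exactly from the ladder of $p_0^d+p_1^d$ for all $p\in(0,1)$ has $\mathbb E[N]\ge d^2$ at $p=\frac12$.*

Here the bounds on the number of states and the number of tosses do not involve the coefficients of $C$, whereas the running time bounds in [8] do. The converse is a standard information bound (compare [7]), included to show that the order $d^2$ is right.

## 4. Examples

In this section forms are written as polynomials in $x=p_1/p_0$.

**Example 1 (Two distant atoms).** The polynomial $1+x^d$ needs $d^2-3$ fair trials [6]. The proof of Theorem 3.5 shows that biased trials save only $o(d^2)$ of them. The multiplier $1+x+\dots+x^{d-1}$ makes all coefficients equal, so Proposition 3.3(2) is exact for $m=1$.

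**Example 2 (A rare atom).** For small $a>0$, the polynomial $a^2+x^2$ needs about $\sqrt2/a$ fair trials. One biased trial suffices, since
$$(a^2+x^2)(a+x)=a^3+a^2x+ax^2+x^3.$$

The example also shows that the noise must depend on the probabilities of $W$, and not only on its support. Fix $Q=q_0+q_1x+\cdots$ with $q_0>0$. Log-concavity of $(a^2+x^2)Q$ at the linear term requires $a^4q_1^2\ge a^2q_0^2$, which fails for small $a$.

## 5. Conclusions

In the worst case, creating log-concavity requires a dilation of the same order as creating a convex support. On $\{0,\dots,d\}$ this means noise of range $\Theta(d)$, while Bernoulli trials need range $(1+o(1))d^2$.

We have not tried to optimise the constant $100$, and we do not know whether $(1+o(1))m$ is attainable in Theorem 3.1. We also do not know whether $n_{\rm free}(d)$ equals Handelman's value $d^2-3$. The cost of evaluating $g$ numerically has not been considered.

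## Appendix A. Background

**A.1. Exponential families** [2, Chapters 8–9]. Let $X$ be bounded and let $K_X$ have nonempty interior. Then $\psi_X$ is smooth, and its first three derivatives at $\theta$ are the mean, the covariance and the third central moment tensor of the $\theta$-tilt of $X$. The map $\nabla\psi_X$ is a diffeomorphism of $\mathbb R^m$ onto the interior of $K_X$, with inverse $\nabla\psi_X^*$. Outside $K_X$ we have $\psi_X^*=\infty$.

**A.2. Third moments** [3, Lemma 2]. A centred real random variable $\xi$ with a log-concave density satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$. By Prékopa's theorem this applies to centred linear functionals of vectors with log-concave densities.

**A.3. Self-concordance** [9, Theorem 2.1.1]. Let $G$ be smooth and convex on a bounded open convex set $\Omega$. Suppose that $G\to\infty$ at the boundary and that $|\partial_u^3G|\le2(\partial_u^2G)^{3/2}$ for all $u$. If $y_0\in\Omega$ and $\rho=\langle\nabla^2G(y_0)(y-y_0),y-y_0\rangle^{1/2}<1$, then $y\in\Omega$ and
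$$(1-\rho)^2\,\nabla^2G(y_0)\preceq\nabla^2G(y)\preceq(1-\rho)^{-2}\,\nabla^2G(y_0).$$

**A.4. Monotone CFTP** [12]. Consider a monotone update for an irreducible chain on $\{0,\dots,D\}$, and suppose that the coupled chains started at $0$ and $D$ meet almost surely. Then CFTP, going back one step at a time, returns an exact stationary sample. Its number of steps has the law of this meeting time.

**A.5. Wald's inequality** [14]. Suppose that an algorithm tosses a $p$-coin $N$ times, stops almost surely, and outputs a Bernoulli$(a(p))$ variable for every $p\in(0,1)$. With $\mathrm{kl}$ denoting the relative entropy of Bernoulli laws,
$$\mathbb E_p[N]\,\mathrm{kl}(p,p')\ge\mathrm{kl}(a(p),a(p'))\qquad(p'\ne p).$$

## Appendix B. Proofs

**Lemma B.1.** *Let $W$ and $Z$ be as in Section 3.1, and let $\Sigma$ be the covariance matrix of $Z$. Then*
$$\mathbb E\,|\Sigma^{-1/2}(W-\mathbb EW)|\le2.$$

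*Proof.* Translating $W$ only translates $Z$, so assume $\mathbb EW=0$. To avoid boundary terms, fix $\eta\in(0,1]$ and put
$$\psi_\eta(\theta)=\psi_W(\theta)+\tfrac\eta2|\theta|^2,\qquad G_\eta=(4m\psi_\eta)^*.$$
The Hessian of $\psi_\eta$ lies between two positive multiples of the identity, hence so does that of $G_\eta$. Also $G_\eta\ge0$, because $\psi_\eta(0)=0$.

Let $Z_\eta$ be independent of $W$, with density proportional to $e^{-G_\eta}$ and covariance $\Sigma_\eta$. Set $\Theta=\nabla G_\eta(Z_\eta)$. For smooth Lipschitz $h$, integration by parts gives
$$\mathbb E[\Theta\,h(Z_\eta)]=\mathbb E\,\nabla h(Z_\eta).\tag{1}$$
We bound $\mathbb E|\langle W,\Theta\rangle|$ from both sides.

*Upper bound.* Applying (1) to the coordinate functions gives $\mathbb E\langle Z_\eta,\Theta\rangle=m$. By Legendre duality, $4m\psi_\eta(\Theta)=\langle Z_\eta,\Theta\rangle-G_\eta(Z_\eta)$. Hence
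$$\mathbb E\,\psi_W(\Theta)\le\tfrac14.\tag{2}$$

Let $\xi$ be any bounded centred variable, and put $\rho=1+\frac12(\operatorname{sgn}\xi-\mathbb E\operatorname{sgn}\xi)$. Then $\rho\ge0$, $\mathbb E\rho=1$ and $\mathbb E\rho\log\rho\le\mathbb E\rho(\rho-1)\le\frac14$. The Gibbs variational inequality gives
$$\tfrac12\mathbb E|\xi|=\mathbb E\rho\xi\le\log\mathbb Ee^\xi+\mathbb E\rho\log\rho\le\log\mathbb Ee^\xi+\tfrac14.$$
Take $\xi=\langle W,\theta\rangle$ and average over $\theta=\Theta$. By (2),
$$\mathbb E|\langle W,\Theta\rangle|\le1.\tag{3}$$

*Lower bound.* This is an $L^1$ version of the Cramér–Rao argument. For $x\ne0$ let
$$v=\frac{\Sigma_\eta^{-1}x}{|\Sigma_\eta^{-1/2}x|},\qquad\zeta=\langle v,Z_\eta-\mathbb EZ_\eta\rangle.$$
Then $\mathbb E\zeta^2=1$, so $\mathbb E\cos\zeta\ge\frac12$. By (1),
$$\mathbb E|\langle x,\Theta\rangle|\ge\mathbb E[\langle x,\Theta\rangle\sin\zeta]=\langle x,v\rangle\,\mathbb E\cos\zeta\ge\tfrac12|\Sigma_\eta^{-1/2}x|.$$
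Averaging over $x=W$ and using (3), we get $\mathbb E|\Sigma_\eta^{-1/2}W|\le2$.

As $\eta\downarrow0$, the functions $G_\eta$ increase pointwise to $(4m\psi_W)^*$. Since $e^{-G_\eta}\le e^{-G_1}$, which has Gaussian tails, dominated convergence gives $\Sigma_\eta\to\Sigma$. The matrix $\Sigma$ is positive definite, and the lemma follows. ∎

**Lemma B.2.** *Let $Z$ be bounded, with a log-concave density and covariance $\Sigma$. Put*
$$g=\exp(-(25\psi_Z)^*),\qquad y_0=25\,\mathbb EZ,\qquad\|x\|=\tfrac15|\Sigma^{-1/2}x|.$$
*Then $g$ is continuous and strictly log-concave. It is positive exactly on the interior $\Omega$ of $25K_Z$, and $\Omega$ contains every $y$ with $\|y-y_0\|<5$. For $\|u\|=1$ and $h>0$, the second differences*
$$\Delta_hg(y)=\frac{g(y+hu)-2g(y)+g(y-hu)}{h^2}$$
*satisfy, at every $y\in\mathbb R^m$,*
$$\Delta_hg(y)\le1.41,\qquad\limsup_{h\downarrow0}\Delta_hg(y)\le-1+2.47\,\|y-y_0\|.\tag{4}$$

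*Proof.* After an affine change of coordinates, $y_0=0$ and $25\Sigma=I$, so that $\|\cdot\|$ is the Euclidean norm. Write $F=25\psi_Z$ and $V=F^*$. By A.1, $V$ is smooth and strictly convex on $\Omega$, with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V(0)=I$.

Every tilt of $Z$ is log-concave, so A.2 gives
$$|\partial_w^3F|\le\tfrac25(\partial_w^2F)^{3/2}\quad\text{for all }w.\tag{5}$$
If $\theta=\nabla V(y)$ and $w=\nabla^2V(y)u$, then $\partial_u^2V(y)=\partial_w^2F(\theta)$ and $\partial_u^3V(y)=-\partial_w^3F(\theta)$. Thus $V$ also satisfies (5).

*A global bound.* Fix $y\in\Omega\setminus\{0\}$. Let $\theta=\nabla V(y)$, $a=|\theta|/5$ and $\kappa(t)=F(t\theta)$. By (5), the function $(\kappa'')^{-1/2}$ is $\frac15$-Lipschitz. Since $\kappa''(0)=25a^2$, we get $\kappa''(t)\ge25a^2/(1+at)^2$ for $t\ge0$. Therefore
$$V(y)=\kappa'(1)-\kappa(1)=\int_0^1t\kappa''(t)\,dt\ge25\Big(\log(1+a)-\frac a{1+a}\Big).\tag{6}$$

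As $y$ approaches $\partial\Omega$ we have $|\theta|\to\infty$ by A.1, and so $V(y)\to\infty$. By convexity, $V=\infty$ on $\partial\Omega$. Hence $g$ is continuous, strictly log-concave and positive exactly on $\Omega$.

With $b=a/(1+a)$, inequality (6) yields
$$|\nabla V|^2g\le25\,b^2(1-b)^{23}e^{25b}.$$
The right side is largest at $b=\sqrt2/5$. Using $\log(1-b)\le-b-b^2/2$ at that point,
$$|\nabla V|^2g\le2\exp\Big(\frac{2\sqrt2}5-\frac{23}{25}\Big)<1.41.$$
On $\Omega$ it follows that $|\nabla g|^2\le1.41\,g$ and
$$\partial_u^2g=\big((\partial_uV)^2-\partial_u^2V\big)g\le1.41.$$
The gradient of $g$ thus tends to zero at $\partial\Omega$. Along any line with direction $u$, the function $t\mapsto g(y+tu)$ is therefore $C^1$, and its derivative minus $1.41t$ is nonincreasing. This proves the first bound in (4). It also proves the second when $|y|\ge1$.

*A local bound.* Apply A.3 to $V/25$. If $r=|y|<5$, then $y\in\Omega$ and
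$$(1-r/5)^2I\preceq\nabla^2V(y)\preceq(1-r/5)^{-2}I.$$
Integrating along the segment from $0$ to $y$ gives
$$|\nabla V(y)|\le\frac r{1-r/5},\qquad0\le V(y)\le\frac{r^2}{2(1-r/5)^2}.$$
Since $1-V\le g\le1$, for $r\le1$ we obtain
$$\partial_u^2g(y)\le|\nabla V|^2-(1-r/5)^2(1-V)\le\frac{25}{16}r^2-1+\frac{2r}5+\frac{r^2}2\le-1+2.47\,r.\qquad∎$$

**Proof of Theorem 3.1.** The claims about $g$ follow from Lemma B.2, since $25K_Z=100mK$. Hence $f$ is continuous and vanishes outside the interior $\Omega'$ of $(100m+1)K$. We show that for every $z\in\Omega'$ and $u\ne0$,
$$f(z)>0\quad\text{and}\quad f(z+hu)f(z-hu)<f(z)^2\ \text{ for all small }h>0.\tag{7}$$

Suppose that $W$ is replaced by its $\tau$-tilt. Then $\psi_W$ becomes $\psi_W(\cdot+\tau)-\psi_W(\tau)$, so $(4m\psi_W)^*(y)$ changes by $-\langle\tau,y\rangle$ plus a constant. Thus $Z$ is replaced by its $\tau$-tilt. For the same reason, $g(y)$ is multiplied by a positive constant times $e^{\langle\tau,y\rangle}$. Consequently $f(z)$ is multiplied by a positive constant times $e^{\langle\tau,z\rangle}$, which does not affect (7).

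The function $\psi_W+25\psi_Z$ is the cumulant generating function of the sum of $W$ and $25$ copies of $Z$. By A.1, its gradient equals $z$ at some $\tau$. After tilting by this $\tau$, we may assume
$$z=\mathbb EW+25\,\mathbb EZ.$$

Use the notation of Lemma B.2 and normalise $\|u\|=1$. Then $(z-W)-y_0=\mathbb EW-W$, and Lemma B.1 gives $\mathbb E\|W-\mathbb EW\|\le\frac25$. In particular, $z-W\in\Omega$ with positive probability, so $f(z)>0$. The first bound in (4) allows us to apply Fatou's lemma, and the second gives
$$\limsup_{h\downarrow0}\Delta_hf(z)\le\mathbb E\limsup_{h\downarrow0}\Delta_hg(z-W)\le-1+2.47\cdot\tfrac25<0.$$
So $f(z+hu)+f(z-hu)<2f(z)$ for small $h$. The arithmetic–geometric mean inequality now gives (7).

Take any closed segment in $\Omega'$, and subtract from $\log f$ the affine function that agrees with it at the endpoints. The difference is continuous, and by (7) it cannot attain its minimum at an interior point. It is therefore positive inside the segment, which is strict concavity. ∎

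**Proof of Corollary 3.2.** (1) First suppose that the support of $W$ contains affinely independent points $w_0,\dots,w_m$. The lattice point $w_0+\dots+w_m+(99m-1)w_0$ is interior to $100mK_W$, so $g$ is not identically zero on $\mathbb Z^m$. Let $\mathbb P(Y=y)$ be proportional to $g(y)$ for $y\in\mathbb Z^m$. Then $\mathbb P(W+Y=z)$ is proportional to $f(z)$, and Theorem 3.1 applies.

In general, translate a support point to the origin. Run the same argument in the linear span of the support, using the lattice points of that span. If the span has dimension $m'$, then $Y$ lies in $100m'K_W\subset100mK_W$. For $m'=0$ take $Y=0$. Finally translate back, shifting $Y$ by $100m$ times the chosen point.

(2) Apply (1) to the normalised coefficients of $C$. Since $K_W\subset\{x\ge0:\sum_{j\ge1}x_j\le d\}$, the law of $Y$ defines a form $Q$ of degree $100md$.

If $C$ is proper, $K_W$ is this whole simplex. By Theorem 3.1, a monomial of the appropriate degree then occurs in $Q$, or in $CQ$, exactly when all its $m+1$ exponents are positive. Dividing $Q$ by $p_0\cdots p_m$ gives the last claim. ∎

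**Proof of Proposition 3.3.** (1) In barycentric coordinates, $W$ is uniform on the unit vectors $e_0,\dots,e_m$, and the support $S$ of $Y$ lies in $\{y\ge0:\sum_jy_j=t\}$. The support $\bigcup_i(S+e_i)$ of $W+Y$ is compact and convex. Let $z=y+e_i$, with $y\in S$, be its point of least Euclidean norm.

For each $j$, the segment from $z$ to $y+e_j$ lies in the support. Minimality therefore gives $z_j\ge z_i\ge1$. Summing over $j$ yields $t+1\ge m+1$.

(2) Let $z$ be an exponent vector of $CQ$ of least norm. Write $z=y+de_i$, with $y$ an exponent vector of $Q$. For $j\ne i$, the lattice point $z+e_j-e_i$ lies between $z$ and $y+de_j$, so it is also an exponent vector of $CQ$. Minimality gives $z_j\ge z_i-1\ge d-1$. Hence $\deg Q+d\ge d+m(d-1)$. ∎

**Proof of Proposition 3.4.** Give $p_0,p_1,p_2$ the weights $0,1,-1$, and give $p_j$ the weight $j$ for $j\ge3$. The weights are distinct, so each linear form has a unique heaviest term. Both terms of $C_0$ have weight zero. The heaviest part of any product of $C_0$ with linear forms is therefore
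$$c\,\boldsymbol p^y(p_0^4+p_1^2p_2^2),\qquad c>0.$$
The monomial $\boldsymbol p^yp_0^2p_1p_2$ has the same weight, so its coefficient is zero. Its exponent $z$ is the midpoint of two exponents $z\pm v$ that do occur. Thus the coefficients of the product satisfy $R_z^2<R_{z+v}R_{z-v}$, which rules out log-concavity.

This strict inequality survives small changes in $\delta$ and in the linear forms. Linear forms with coefficient sum one make up a compact set, which gives the second claim. ∎

For the next two theorems we need a local limit theorem with second differences. Below, $c_j=\mathbb P(W+S=j)$, and we suppress the index of a sequence of pairs $(W,S)$.

**Lemma B.3.** *Let $S$ be a sum of Bernoulli trials with variance $\sigma^2\to\infty$. Let $W$ be bounded and integer valued, with $(W-\mathbb EW)/\sigma\to\xi$ in law. Let $k$ be an integer with $|k-\mathbb E(W+S)|\le1$. Then*
$$\sigma^4(c_k^2-c_{k-1}c_{k+1})\to\big(\mathbb E\varphi(\xi)\big)^2\,(1-\operatorname{Var}\tilde\xi),$$
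*where $\varphi$ is the standard normal density and $\tilde\xi$ has the law of $\xi$ reweighted by $\varphi$. In particular, the limit is positive if $\xi$ lies in an interval of length less than $2$.*

*Proof.* Let $\chi$ be the characteristic function of $(W+S-k)/\sigma$. By the central limit theorem, $\chi(t)\to e^{-t^2/2}\,\mathbb Ee^{it\xi}$. This limit is the Fourier transform of $\rho(x)=\mathbb E\varphi(x-\xi)$. From $|1-p+pe^{is}|^2=1-4p(1-p)\sin^2(s/2)$ we get $|\chi(t)|\le e^{-2t^2/\pi^2}$ for $|t|\le\pi\sigma$.

Apply dominated convergence to
$$c_{k+j}=\frac1{2\pi\sigma}\int_{-\pi\sigma}^{\pi\sigma}e^{-ijt/\sigma}\chi(t)\,dt$$
and to its differences in $j$. This gives
$$\sigma c_k\to\rho(0),\qquad\pm\sigma^2(c_{k\pm1}-c_k)\to\rho'(0),\qquad\sigma^3(c_{k+1}-2c_k+c_{k-1})\to\rho''(0).$$
Since
$$c_k^2-c_{k-1}c_{k+1}=(c_{k+1}-c_k)(c_k-c_{k-1})-c_k(c_{k+1}-2c_k+c_{k-1}),$$
the required limit is $\rho'(0)^2-\rho(0)\rho''(0)$. Finally, $\rho'(0)=\mathbb E[\xi\varphi(\xi)]$ and $\rho''(0)=\mathbb E[(\xi^2-1)\varphi(\xi)]$, which gives the stated formula. ∎

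If $W+S$ is not log-concave, then
$$c_k^2\le c_{k-1}c_{k+1}\tag{8}$$
for some $k$ strictly between its smallest and largest values. Inequality (8) is unchanged by tilting, and some tilt of $W+S$ has mean $k$. In the next two proofs we pass to subsequences without comment.

**Proof of Theorem 3.5.** *Upper bound.* Fix $\eta>0$ and let $L=\lceil(1+\eta)d\rceil$. Constant $W$ needs no trials. Otherwise, shift $W$ so that its extreme values are $0$ and $d'\le d$. Define $\theta_1<\dots<\theta_{d'}$ by $\psi_W'(\theta_i)=i-\frac12$. Let $S$ consist of $L$ trials with success probability $1/(1+e^{\theta_i})$ for each $i$. There are at most $dL$ trials, and
$$\sigma^2=\operatorname{Var}S=\sum_i\frac L{4\cosh^2(\theta_i/2)}.\tag{9}$$

It suffices to show that $W+S$ is log-concave for all $W$ once $d$ is large. Suppose that (8) holds along a sequence with $d\to\infty$. Tilting $W$ by $\tau$ replaces $\theta_i$ by $\theta_i-\tau$, and hence replaces $S$ by its $\tau$-tilt. So we may assume $k=\mathbb E(W+S)$.

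*Case 1: $\sigma\to\infty$.* Let $\kappa\ge0$ be the cumulant generating function of $(W-\mathbb EW)/\sigma$. Fix $t>0$, and let $J$ be the number of indices with $|\theta_i|\le t/\sigma$. The interval $[\psi_W'(-t/\sigma),\psi_W'(t/\sigma)]$ contains exactly $J$ points of $\mathbb Z+\frac12$, so its length is at most $J+1$. By convexity,
$$\kappa(t)+\kappa(-t)\le t\big(\kappa'(t)-\kappa'(-t)\big)\le t(J+1)/\sigma.$$

Since $L\ge(1+\eta)J$, equation (9) gives $J/\sigma\le\ell\cosh(t/(2\sigma))$, where $\ell=2/\sqrt{1+\eta}$. Hence $\limsup\,(\kappa(t)+\kappa(-t))\le\ell t$.

The variables $(W-\mathbb EW)/\sigma$ are therefore tight. By Fatou's lemma, any limit $\xi$ satisfies $\mathbb Ee^{t\xi}\,\mathbb Ee^{-t\xi}\le e^{\ell t}$ for all $t>0$. Letting $t\to\infty$ shows that $\xi$ lies in an interval of length $\ell<2$. Lemma B.3 contradicts (8).

*Case 2: $\sigma$ is bounded.* By (9), $T=\min_i|\theta_i|\to\infty$. Let $j$ be the number of negative $\theta_i$. Then $|\psi_W'-j|\le\frac12$ on $[-T,T]$, so $\mathbb Ee^{\pm T(W-j)}\le e^{T/2}$. Since $W-j$ is an integer, for $T\ge1$ we get
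$$\mathbb E|W-j|\le e^{-T}\,\mathbb Ee^{T|W-j|}\le2e^{-T/2}\to0.$$

Write $S-jL=S_+-S_-$, where $S_+$ counts successes among the trials with $\theta_i>0$ and $S_-$ counts failures among the rest. Both have mean at most $2\sigma^2$, and the probabilities of the events they count tend to zero uniformly. So $\mathbb ES_\pm\to\lambda_\pm\ge0$, and $S_\pm$ converge in law to independent Poisson variables $P_\pm$ with these means.

The integer $k-j-jL$ converges to $r=\lambda_+-\lambda_-$, so it eventually equals $r$. If $q$ is the law of $P_+-P_-$, then (8) gives $q_r^2\le q_{r-1}q_{r+1}$ in the limit.

Let $\alpha$ and $\beta$ be the laws of $P_+$ and $-P_-$. The Cauchy–Binet formula gives
$$q_r^2-q_{r-1}q_{r+1}=\sum_{i\le l}(\alpha_i\alpha_l-\alpha_{i-1}\alpha_{l+1})(\beta_{r-i}\beta_{r-l}-\beta_{r-i+1}\beta_{r-l-1}).$$
Poisson laws are strictly log-concave, so every term is nonnegative, and a term with $i=l$ is positive whenever $\alpha_i\beta_{r-i}>0$. This holds for $i=\max\{r,0\}$, because $r>0$ forces $\lambda_+>0$ and $r<0$ forces $\lambda_->0$. We again have a contradiction.

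*Lower bound.* Fix $\eta\in(0,1)$ and let $W$ be uniform on $\{0,d\}$. Suppose that $W+S$ is log-concave along a sequence with $d\to\infty$, where $S$ has at most $(1-\eta)d^2$ trials. Then $\sigma/d\to s$ for some $s\in[0,\frac12)$.

If $s>0$, Lemma B.3 applies with $\xi$ uniform on $\{\pm1/(2s)\}$. Here $\operatorname{Var}\tilde\xi=1/(4s^2)>1$, so log-concavity fails near the mean.

If $s=0$, consider the three adjacent intervals of length $d/2$ centred at $\mathbb ES$, $\mathbb ES+d/2$ and $\mathbb ES+d$. By Chebyshev's inequality, their masses under $W+S$ tend to $\frac12$, $0$ and $\frac12$. So $W+S$ is eventually not unimodal, and hence not log-concave. ∎

**Proof of Theorem 3.6.** *Lower bound.* Taking $W$ uniform on $\{0,d\}$ gives $n_{\rm fair}\ge d^2-3$, by the theorem of [6] quoted in Section 1.

Next put mass $\varepsilon$ at each of $0$ and $d$, and add the remaining mass at $2$. Up to the factor $2^{-n}$,
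$$c_0=\varepsilon,\qquad c_1=n\varepsilon,\qquad c_2\ge\tbinom n2\varepsilon+1-2\varepsilon.$$
The inequality $c_1^2\ge c_0c_2$ forces $n^2+n+4\ge2/\varepsilon$. Hence $n\ge\sqrt{2/\varepsilon}-2$.

*Upper bound.* Fix $\eta>0$. Let $n=\lceil(1+\eta)M\rceil$, $S\sim\mathrm{Bin}(n,\frac12)$ and $w_i=\mathbb P(W=i)$. Suppose that (8) holds along a sequence with $M\to\infty$. Replacing $W$ by $d-W$ if necessary, assume $1\le k\le(n+d)/2$. We have
$$n\ge(1+\eta)d^2,\qquad w_0\ge2(1+\eta)^2/n^2.\tag{10}$$

*Case 1: $k$ is constant.* For each fixed $j\ge0$,
$$2^nc_j=\sum_{i\le j}w_i\binom n{j-i}=(1+o(1))\frac{n^j}{j!}\sum_{i\le j}\frac{j!}{(j-i)!}\,\frac{w_i}{n^i}.$$
Divide the last sum by $w_0+w_1/n$. By (10), the terms with $i\ge3$ vanish in the limit, and the quotient tends to
$$H_j=\alpha+\beta j+\gamma j(j-1),$$
where $\alpha,\beta,\gamma\ge0$, $\alpha+\beta=1$ and $\alpha\ge2(1+\eta)^2\gamma$. Inequality (8) becomes $(k+1)H_k^2\le kH_{k-1}H_{k+1}$. On the other hand,
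$$H_{k-1}H_{k+1}=(H_k+\gamma)^2-\big(\beta+(2k-1)\gamma\big)^2\le H_k^2+2\gamma H_k.$$

Since $H_k\ge1$, it follows that $H_k\le2k\gamma$, and in particular $\gamma>0$. But then $H_k>\gamma(2+k(k-1))\ge2k\gamma$, because $(k-1)(k-2)\ge0$. This is a contradiction.

*Case 2: $k\to\infty$.* Choose $\tau$ with $k=np+\psi_W'(\tau)$, where $p=e^\tau/(1+e^\tau)$. We apply Lemma B.3 to the $\tau$-tilts of $W$ and $S$, so that $\sigma^2=np(1-p)$. Note that $p\le k/n\le\frac12+o(1)$.

If $p\to\frac12$, then $\sigma\to\infty$, and $\limsup d/\sigma\le2/\sqrt{1+\eta}<2$ by (10). The lemma contradicts (8).

Otherwise $\tau\le-\tau_0$ for a constant $\tau_0>0$. Convexity, the identity $\psi_W(0)=0$ and (10) give
$$|\tau|\,\psi_W'(\tau)\le-\psi_W(\tau)\le-\log w_0\le2\log n.$$
Also $\sigma^2\ge ne^{-|\tau|}/4$, and therefore
$$\psi_W'(\tau)\le2+\frac2{\tau_0}\max\{0,\log(4\sigma^2)\}.$$
As $k\le2\sigma^2+\psi_W'(\tau)$ and $k\to\infty$, we conclude that $\sigma\to\infty$. The tilt of $W$ is nonnegative and has mean $\psi_W'(\tau)=o(\sigma)$. The lemma applies with $\xi=0$ and again contradicts (8). ∎

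**Proof of Proposition 3.7.** For a given toss, all states that move do so by one step in the same direction. Hence $\phi$ is monotone. The chain is irreducible and satisfies detailed balance: $\pi_i\,p\,u_i=\pi_{i+1}(1-p)v_{i+1}$.

By log-concavity, $u_i$ is nonincreasing and $v_i$ is nondecreasing. Let two coupled chains be at $i<j$, and let $\delta$ be the next increment of their distance $\ell=j-i$. Then
$$\mathbb E\delta=p(u_j-u_i)+(1-p)(v_i-v_j)\le0.$$
Moreover $\max\{u_i,v_j\}\ge\max\{u_i,v_{i+1}\}=\frac12$. Since $U_i$ and $U_j$ are independent,
$$\mathbb E\delta^2\ge p\,u_i(1-u_j)+(1-p)\,v_j(1-v_i)\ge\tfrac14\min\{p,1-p\}.$$

The quantity $\ell(2D-\ell)$ lies in $[0,D^2]$ and has increment $2(D-\ell)\delta-\delta^2$. Until the chains meet, it thus decreases in expectation by at least $\frac14\min\{p,1-p\}$ per step. By optional stopping, the mean meeting time is at most $4D^2/\min\{p,1-p\}$. The upper bound follows from A.4 and $D\le101d$.

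For the converse, apply A.5 with $p=\frac12$ and $p'=e^\theta/(1+e^\theta)$. It gives
$$\mathbb E_{1/2}[N]\ge\frac{\log\cosh(d\theta/2)}{\log\cosh(\theta/2)},$$
and the right side tends to $d^2$ as $\theta\to0$. ∎

## References

[1] Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* **24** 333–353.

[2] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

[3] Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *Conference on Learning Theory*. arXiv:1412.1587.

[4] Fradelizi, M., Madiman, M., Marsiglietti, A. and Zvavitch, A. (2018). The convexification effect of Minkowski summation. *EMS Surv. Math. Sci.* **5** 1–64.

[5] Handelman, D. (1992). Spectral radii of primitive integral companion matrices and log concave polynomials. *Contemp. Math.* **135** 231–237.

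[6] Handelman, D. (2011). Log concavity of $(1+x)^m(1+x^k)$. arXiv:1102.2961.

[7] Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* **129** 4366–4384.

[8] Morina, G., Łatuszyński, K., Nayar, P. and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Ann. Appl. Probab.* **32** 327–359. Numbering as in arXiv:1912.09229.

[9] Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

[10] Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. *Ann. Probab.* **13** 299–306.

[11] Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* **73** 141–145.

[12] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.

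[13] Schneider, R. (1975). A measure of convexity for compact sets. *Pacific J. Math.* **58** 617–625.

[14] Wald, A. (1947). *Sequential Analysis*. Wiley.
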